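# Total Load versus Congestion in Oblivious Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every pair of vertices in a network must fix its route in advance. An adversary then picks the demands, and a monotone sub-additive function that turns the flows on an edge into a load. Gupta, Hajiaghayi and Räcke showed that the routes can be chosen so that the *total load* is always within $O(\log^2 n)$ of optimal, but that the *congestion* can be forced to be $\Omega(n^{1/4})$ times optimal. How much congestion does a guarantee on total load force, and how much can be avoided by relaxing that guarantee?

We answer this question, up to polylogarithmic factors, for simple unweighted undirected graphs with $n$ vertices and $m$ edges.

- For every $1\le A\le\sqrt m$, one scheme is both $\tilde O(A)$-competitive for total load and $\tilde O(m/A)$-competitive for congestion. On some graphs of maximum degree four, the product of the two ratios is $\tilde\Omega(m)$ for every scheme.
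- For congestion alone, the best worst-case ratio lies between $\sqrt m/2$ and $O(\sqrt m\log n)$. In terms of $n$, it is $\tilde\Theta(n)$.
- If loads are aggregated by the $L_p$ norm, the best worst-case ratio on graphs of maximum degree at most $\sqrt m$ is $\tilde\Theta(m^{\min\{1-1/p,\,1/2\}})$.

## 1 Introduction

Gupta, Hajiaghayi and Räcke [8] measure the cost of a multicommodity flow in two steps. A *load function* $\ell$ assigns to each edge $e$ the load $\ell(f_1(e),\dots,f_k(e))$, where $f_i(e)$ is the flow of commodity $i$ on $e$. An *aggregation function* then combines the edge loads: the sum gives the total load, and the maximum gives the congestion. An oblivious scheme chooses its routes knowing neither the demands nor $\ell$.

The largest class of load functions in [8] is that of the monotone sub-additive functions. It includes bandwidth, fixed charges for opening an edge, buy-at-bulk costs, and the number of connections for which an edge must keep state. For this class, [8] gives an $O(\log^2 n)$-competitive scheme for total load. For congestion it states a lower bound of $\Omega(n^{1/4})$ and gives no upper bound.

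The two objectives are treated separately there, but a network has only one routing table. We ask which *pairs* of competitive ratios one table can achieve. It turns out that the two ratios are inversely proportional. A polylogarithmic guarantee on total load can force a congestion ratio of nearly $m$, although every scheme whatsoever is $m$-competitive for congestion. Each factor conceded in total load buys the same factor in congestion, until both ratios reach about $\sqrt m$.

### 1.1 Our Results.

Throughout, $G$ is a simple, connected, unweighted, undirected graph with $n$ vertices, $m$ edges and maximum degree $\Delta$. There is one commodity for each pair of vertices. We write $\rho_p$ for the competitive ratio of a scheme over all monotone sub-additive load functions when the aggregation function is the $L_p$ norm. Thus $\rho_1$ refers to total load and $\rho_\infty$ to congestion. A routing is *integral* if each commodity uses a single path. We put $\kappa=\log^4 n\log\log n$.

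**Both aggregation functions at once.** Our main result is the following.

**Theorem 1.1.**

(a) *For every $G$ and every $1\le A\le\sqrt m$, there is an oblivious scheme with*
$$\rho_1=O(\kappa A)\qquad\text{and}\qquad\rho_\infty=O(\kappa\, m/A).$$
*The scheme is integral if $\Delta\le m/A$.*

(b) *There are infinitely many graphs of maximum degree four on which every oblivious scheme has $\rho_1\rho_\infty=\Omega(m/\log^2 m)$ and $\rho_\infty=\Omega(\sqrt m/\log m)$.*

**Congestion alone.** At one end of this curve, a simpler scheme comes within a single logarithm of the lower bound.

**Theorem 1.2.**

(a) *Every $G$ has an oblivious scheme with $\rho_\infty=O(\sqrt m\log n)$.*

(b) *Every $G$ has an integral oblivious scheme with $\rho_\infty=O((\sqrt m+\Delta)\log n)$. Its congestion is always within $O(\sqrt m\log n)$ of that of the best integral routing.*

(c) *For every even $n\ge4$ there is a graph on which every oblivious scheme has $\rho_\infty\ge\sqrt m/2=n/4$.*

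**Other aggregation functions.** If no degree is too large, the scheme of Theorem 1.1 need not know the aggregation function either. Let $q$ denote the exponent with $1/p+1/q=1$.

**Theorem 1.3.**

(a) *If $\Delta\le m/A$, the scheme of Theorem 1.1 has $\rho_p=O(\kappa A^{1/p}(m/A)^{1/q})$ for all $p\in[1,\infty]$. It is also $O(\kappa\, m/A)$-competitive whenever the aggregation function is a symmetric norm.*

(b) *On the graphs of Theorem 1.1(b), every oblivious scheme has $\rho_p\rho_q=\Omega(m/\log^2m)$ and $\rho_p=\Omega(m^{\min\{1/q,\,1/2\}}/\log m)$ for all $p$.*

(c) *For each $p$, the best worst-case value of $\rho_p$ over graphs with $\Delta\le\sqrt m$ is $\tilde\Theta(m^{\min\{1/q,\,1/2\}})$. The degree restriction is not needed for $p\le2$ or $p=\infty$.*

All our lower bounds hold even if the scheme is told the load function and is compared only with integral routings.

#### 1.1.1 A Note on Averaging and Randomness.

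For norm loads, one obtains low congestion by splitting each demand over many trees. A sub-additive load need not decrease when the flow is scaled down, so this can make matters worse. The quantity we control instead is the size of a cut that separates the commodities using an edge.

We use randomness only to construct the schemes. Each construction must satisfy a few conditions that involve neither $\ell$ nor the demands, and that can be checked in polynomial time. The schemes are therefore found in expected polynomial time, and the guarantees hold against an adversary who sees all the routes.

### 1.2 Related Work.

The closest earlier work is [8], whose total-load scheme we use as a subroutine. For congestion with sub-additive loads, we know of no improvement on its lower bound. The best upper bound we can derive directly from earlier results is $O(\sqrt{mn})$, by routing on a spanning tree of low congestion [3]. For sparse graphs this is no better than the trivial bound $m$.

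For norm loads, Englert and Räcke [4] obtained a fractional $O(\log n)$-competitive scheme for each fixed $L_p$ aggregation, extending Räcke's result for congestion [13]. When the load is the total flow, a single electrical routing achieves this ratio [7]. For the same load function, electrical routing serves all $p$ at once on expanders [5], and hop-constrained oblivious routing [6] controls both congestion and path length. These results all rely on averaging over paths.

**Single paths.** Borodin and Hopcroft [2] and Kaklamanis, Krizanc and Tsantilas [10] proved that, in a bounded-degree graph, any single-path oblivious routing has congestion $\Omega(\sqrt n)$ on some permutation. Matching routings are known for special networks such as the hypercube [10]. Our Lemma 3.4 adapts their argument to bound a sum of squares instead of a maximum.

For general graphs and $\{0,1\}$-demands, Zuzic, Haeupler and Roeyskoe [15] show that $\alpha$ candidate paths per pair give ratio $n^{O(1/\alpha)}$ for small $\alpha$. They also prove a lower bound of $n^{(1/2-\epsilon)/\alpha}$. Theorem 1.2(b) gives $O(\sqrt m\log n)$ for $\alpha=1$ on simple graphs. In particular, every bounded-degree graph has an $O(\sqrt n\log n)$-competitive single-path routing.

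### 1.3 Basic Definitions.

We assume $n\ge4$. A load function is *admissible* if it is nonnegative, monotone and sub-additive, and $\ell(0)=0$. A routing gives each commodity $i$ a distribution over paths between its terminals. Under the demand vector $D$, the flow $f_i(e)$ is $D_i$ times the probability that the path uses $e$. An oblivious scheme is a routing that is independent of $D$ and $\ell$. We often specify walks instead of paths, since shortcutting a walk cannot increase any load.

In each analysis we fix an admissible $\ell$, a demand vector $D$, and an arbitrary competing routing with flow $f^*$. We denote the competitor's loads by $x_e=\ell(f^*(e))$ and the oblivious loads by $y_e$. Then $\rho_p$ is the least number such that $\|y\|_p\le\rho_p\|x\|_p$ always holds.

We write $\delta(C)$ for the set of edges leaving $C\subseteq V$, and $x(F)=\sum_{e\in F}x_e$. The vector $D|_I$ agrees with $D$ on the commodities in $I$ and is zero elsewhere. An edge set *separates* a commodity if it meets every path between the commodity's terminals.

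**Lemma 1.1.** *If $F$ separates every commodity in $I$, then*

(a) $\ell(D|_I)\le x(F)$;

(b) $\ell(\frac1wD|_I)\le(|F|/w+|I|)\,\|x\|_\infty$ *for every $w\ge1$.*

*Proof.* We have $D|_I\le\sum_{e\in F}f^*(e)$ coordinatewise, which gives (a). For (b), minimize $\sum_{e\in F}\theta_e$ subject to $\theta\ge0$ and
$$\sum_{e\in F}\theta_ef_i^*(e)\ge D_i/w\qquad(i\in I).$$
The constant vector $1/w$ is feasible, and an optimal basic solution has at most $|I|$ nonzero entries. That solution therefore has $\sum_e\lceil\theta_e\rceil\le|F|/w+|I|$. Now apply $\ell$ to the inequality $\frac1wD|_I\le\sum_e\lceil\theta_e\rceil f^*(e)$. □

Taking $F=E$ in (a) shows that every scheme has $\rho_\infty\le m$.

We use the Chernoff bound in the following form. If $Z$ is a sum of independent variables in $[0,c]$, then
$$\Pr[Z\ge z]\le2^{-z/c}\qquad\text{for }z\ge6\,\mathbf E Z.\tag{1.1}$$
In particular, $Z=O(\mathbf EZ+c\log n)$ with probability at least $1-n^{-10}$.

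## 2 Routing to Minimize Congestion

This section proves Theorem 1.2. An *embedded tree* $T$ has leaf set $V$. Its nodes are mapped to vertices of $G$, with each leaf mapped to itself. Each tree edge $t$ is mapped to a path $P_t$ between the images of its ends. Removing $t$ splits the leaves into two sets, and we let $\delta(t)$ be the corresponding cut of $G$. Put
$$c_T(e)=\sum_{t:\,e\in P_t}|\delta(t)|.$$

**Theorem 2.1 (Räcke [13]).** *One can compute in polynomial time a distribution over embedded trees such that $\mathbf E\,c_T(e)=O(\log n)$ for every edge $e$.*

### 2.1 The Routing Algorithm.

Let $r=\sqrt m$. Assign each commodity to its terminal of smaller degree, breaking ties arbitrarily, and let $I_v$ be the set assigned to $v$. We divide the traffic into *shipments*.

- Pack the vertices of degree at most $r$ greedily into groups of total degree at most $2r$, so that all groups but one have total degree at least $r$. The commodities assigned to a group form one shipment.
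- A vertex $v$ of degree greater than $r$ has $w_v=\lceil\deg(v)/r\rceil$ shipments. Each carries a $1/w_v$ fraction of every commodity in $I_v$.

Each shipment independently draws one tree from Theorem 2.1. Its commodities follow the images of their tree paths.

### 2.2 Analysis of the Scheme.

There are at most $4m/r+1\le5r$ shipments. We first bound the value of $\ell$ on the entire demand of one shipment.

For a group, Lemma 1.1(a), applied to the edges incident with the group, gives $2r\|x\|_\infty$. Now let $\deg(v)>r$. The other terminals of the commodities in $I_v$ are distinct and have degree greater than $r$, so $|I_v|\le2r$. Lemma 1.1(b), with $F=\delta(\{v\})$, gives $3r\|x\|_\infty$.

Suppose a shipment uses the tree $T$. Any of its commodities that uses $e$ is separated by some $\delta(t)$ with $e\in P_t$. Its load on $e$ is therefore also at most $c_T(e)\|x\|_\infty$. Summing over the shipments $a$, we obtain
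$$y_e\le\|x\|_\infty\sum_a\min\{3r,\,c_{T_a}(e)\}.$$
The terms are independent and their sum has expectation $O(r\log n)$. By (1.1), with high probability the sum is $O(r\log n)$ for all $e$. This proves Theorem 1.2(a).

For part (b), set every $w_v=1$. The same argument applies with $\max\{2r,\Delta\}$ in place of $3r$. If the competitor is integral, then $\ell(D|_{\{i\}})\le\|x\|_\infty$ for each commodity $i$. Hence $\ell(D|_{I_v})\le2r\|x\|_\infty$ whenever $\deg(v)>r$, and the argument applies with $2r$. □

### 2.3 A Lower Bound.

For Theorem 1.2(c) we use a pigeonhole argument like the one in [15]. Take cliques on $u_1,\dots,u_b$ and on $v_1,\dots,v_b$, and add the *rungs* $u_jv_j$. Then $n=2b$ and $m=b^2$. Let $\ell(f)=\sum_i\min\{f_i,1/b\}$.

Each of the $b^2$ commodities $\{u_i,v_j\}$ sends at least a $1/b$ fraction of its flow over some rung. Some $b$ of them do so over the same rung. Give these commodities unit demand, and all others zero demand. That rung then has load at least $1$.

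The competitor numbers these commodities $1,\dots,b$. If the $a$-th is $\{u_i,v_j\}$, it is routed along $u_i,u_a,v_a,v_j$. A clique edge $u_iu_a$ or $v_iv_a$ can be used only by the commodities numbered $i$ and $a$. All loads are thus at most $2/b$, and the ratio is at least $b/2$. □

## 3 Routing for Total Load and Congestion Together

We now prove Theorem 1.1. Fix $A$, and put $B=m/A\ge A$. We use the following result.

**Theorem 3.1 (Gupta, Hajiaghayi and Räcke [8, Theorem 1.1]).** *Every graph has an integral oblivious scheme with $\rho_1=O(\log^2n)$.*

The scheme of Section 2 does nothing to control total load. Here we work with a single decomposition tree. Tree edges with small cuts are embedded once, and all commodities share those paths. Tree edges with large cuts are embedded about $A$ times. The difficulty is to pass between the two kinds of embedding, because merging $A$ routes of length $A$ at one vertex could take $A^2$ edges. Lemma 3.3 reduces this to about $A$, by choosing carefully which commodities use which embedding.

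### 3.1 Definitions and Preliminaries.

A *decomposition tree* is a rooted tree whose nodes are subsets of $V$. The root is $V$, the children of each internal node partition it, and the leaves are the singletons.

**Theorem 3.2 (Harrelson, Hildrum and Rao [9]).** *One can compute in polynomial time a decomposition tree of height $O(\log n)$ with the following property, for some $\gamma=O(\log^2n\log\log n)$. If a multicommodity demand sends at most $|\delta(X)|$ units across every node $X$, then it can be routed in $G$ with total flow at most $\gamma$ on every edge.*

Adding nodes preserves this property, so we may make the tree binary. By Kraft's inequality, we can place each child $C$ of a node $S$ at depth at most $\lceil\log_2(|S|/|C|)\rceil$ in a binary tree below $S$. We then suppress nodes with only one child. The logarithms telescope, so the resulting height is $H=\Theta(\log n)$.

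We call the edges of this tree *links*. The link $t$ from $C$ to its parent has cut $\delta(t)=\delta(C)$ and *width* $b_t=|\delta(t)|$. An edge of $G$ belongs to $\delta(t)$ exactly when $t$ lies on the tree path between its endpoints. Each edge therefore lies in at most $2H$ of these cuts.

For an internal node $S$ with children $C_1,C_2$, put $W_S=|\delta(C_1)|+|\delta(C_2)|$. Every link incident with $S$ has width at most $W_S$. Define a probability distribution on $S$ by
$$\mu_S(v)=\frac{\text{number of edges at $v$ that leave the child containing $v$}}{W_S}.$$
For a leaf $\{v\}$, let $\mu_{\{v\}}$ be the point mass at $v$. The next lemma is a version of the product flows used in [12, 1, 9].

**Lemma 3.1.** *There are distributions $\mathcal P(u,v)$ over $u$–$v$ paths with the following property. For nodes $S,S'$, draw $u\sim\mu_S$ and $v\sim\mu_{S'}$ independently, and then draw a path from $\mathcal P(u,v)$. Let $\pi_{SS'}(e)$ be the probability that it uses $e$. Then, for every edge $e$,*
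$$\sum_{\text{links }t=SS'}b_t\,\pi_{SS'}(e)+\sum_{S\text{ internal}}W_S\,\pi_{SS}(e)\le\Gamma:=5\gamma H.\tag{3.1}$$

*Proof.* Consider the demand that consists of $b_t\,\mu_S\otimes\mu_{S'}$ for each link $t=SS'$, and $W_S\,\mu_S\otimes\mu_S$ for each internal node $S$. Fix a node $X\ne V$ and put $b=|\delta(X)|$.

An internal node $S$ that is not a proper ancestor of $X$ lies inside $X$ or is disjoint from it. Neither its own demand nor the demands of the links to its children cross $X$.

Now let $S$ be a proper ancestor of $X$. Then $W_S\,\mu_S(X)\le b$, because every edge counted on the left leaves $X$. So the demand of $S$ sends at most $2b$ across $X$. Consider the link $t$ from $S$ to a child $C$.

- If $C$ is disjoint from $X$, its demand sends at most $b_t\mu_S(X)\le b$ across $X$.
- If $C=X$, it sends at most $b_t=b$.
- If $C$ properly contains $X$, it sends at most $b_t(\mu_S(X)+\mu_C(X))\le2b$.

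The total across $X$ is at most $5Hb$. By Theorem 3.2, the demand can be routed with flow at most $5\gamma H$ on every edge. A path decomposition of this routing gives the distributions $\mathcal P(u,v)$. □

Note that $H\Gamma=O(\kappa)$.

### 3.2 Copies of the Wide Links.

A link is *narrow* if $b_t\le B$, and *wide* otherwise. A *junction* is a node incident with both a narrow and a wide link. Every junction $S$ is internal and has $W_S>B$. Since $\sum_tb_t\le2Hm$, there are at most $2HA$ wide links. The number $g$ of junctions is therefore at most $4HA$.

For a junction $S$, let $F_S$ be the union of the cuts of the narrow links at $S$. There are at most two such links, so $|F_S|\le2B$. An edge lies in $F_S$ only if $S$ is on the tree path between its endpoints, which holds for at most $2H+1$ junctions.

We make the following random choices. All hubs are independent, and all paths are independent given the hubs.

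1. For each node $S$, draw a *main hub* $h_S\sim\mu_S$. For each narrow link $t=SS'$, draw $P_t\sim\mathcal P(h_S,h_{S'})$.
2. For $a=1,\dots,2g$, form *copy* $a$ as follows. Draw a hub $h_S^a\sim\mu_S$ for each node $S$. For each wide link $SS'$, draw a path from $\mathcal P(h_S^a,h_{S'}^a)$, and let $K^a$ be the union of these paths. For each junction $S$, draw a *connector* $Q_S^a\sim\mathcal P(h_S^a,h_S)$.

We regard paths as edge sets. The *size* of copy $a$ is $|K^a|+\sum_S|Q_S^a|$.

**Lemma 3.2.** *With probability at least $1/2$, all of the following hold.*

(i) $\sum_{t\text{ narrow}}b_t|P_t|\le10\Gamma m$.

(ii) *At least $g$ copies have size at most $20\Gamma A$.*

(iii) *For every edge $e$, $\sum_{t\text{ narrow}:\,e\in P_t}b_t=O(\Gamma+B\log n)$.*

(iv) *Every edge lies in $K^a$ for $O(H\Gamma)$ copies $a$, and in $\bigcup_aQ_S^a$ for $O(H\Gamma)$ junctions $S$.*

*Proof.* Summing (3.1) over the edges shows that the sum in (i) has expectation at most $\Gamma m$. So (i) fails with probability at most $1/10$. Inequality (3.1) also gives
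$$\sum_{SS'\text{ wide}}\pi_{SS'}(e)+\sum_{S\text{ junction}}\pi_{SS}(e)\le\Gamma/B.\tag{3.2}$$
A copy thus has expected size at most $\Gamma m/B=\Gamma A$. With probability at least $9/10$, the sizes of the $2g$ copies sum to at most $20g\Gamma A$, which implies (ii).

For (iii), color the links with three colors so that links sharing a node have different colors. The paths $P_t$ of one color are independent. Their contribution is a sum of terms in $[0,B]$ with expectation at most $\Gamma$, so (1.1) applies.

For (iv), the sets $K^a$ are independent as $a$ varies. The sets $\bigcup_aQ_S^a$ are independent as $S$ varies, since each depends only on choices made at $S$. By (3.2), both counts have expectation at most $2g\Gamma/B\le8H\Gamma$, where we use $A\le B$. Apply (1.1) again. A union bound over the edges finishes the proof. □

Fix an outcome that satisfies Lemma 3.2. Give each junction $R$ its own copy of size at most $20\Gamma A$, and write $K^R$ and $Q_S^R$ for the sets of that copy. We order the junctions by the smallest-last rule, familiar from graph coloring [11].

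**Lemma 3.3.** *The junctions have a linear order $\preceq$ such that $\sum_{R\preceq S}|Q_S^R|\le20\Gamma A$ for every junction $S$.*

*Proof.* For any nonempty set $J$ of junctions, the size bound gives
$$\sum_{S\in J}\sum_{R\in J}|Q_S^R|\le20\Gamma A\,|J|.$$
Some $S\in J$ therefore has $\sum_{R\in J}|Q_S^R|\le20\Gamma A$. Place it last in $J$, and order the remaining junctions in the same way. □

For each junction $S$, define
$$U_S=K^S\cup\bigcup_{R\preceq S}Q_S^R.$$
Then $|U_S|\le40\Gamma A$. By Lemma 3.2(iv), each edge lies in $O(H\Gamma)$ of these sets.

### 3.3 The Routing Algorithm.

Call a narrow link $t$ *long* if $|P_t|>\Gamma A$. A commodity is *diverted* if its tree path contains a long link. It is *heavy* if every link on its tree path is wide. All other commodities are *regular*.

**Diverted commodities** use the scheme of Theorem 3.1.

**Regular commodities** follow their tree paths. Each narrow link $t$ is replaced by $P_t$.

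Now consider a maximal run of wide links on the tree path, with ends $S$ and $S'$. Each end is either a leaf, or a junction at which the path continues along a narrow link. At least one end is a junction, since the commodity is not heavy. Let $R$ be the $\preceq$-smallest end that is a junction. The commodity travels from $h_S$ along $Q_S^R$, then along the paths of the run in the copy of $R$, and then along $Q_{S'}^R$ to $h_{S'}$. At a leaf all hubs coincide, so no connector is needed there.

**Heavy commodities** have two terminals of degree greater than $B$, since the first and last links of their tree paths are wide. If $\Delta\le B$ there are none, and the scheme is integral.

For a heavy commodity, choose a link $t$ of least width on its tree path. Let $w\in\{1,2,4,\dots\}$ satisfy $wB<b_t\le2wB$, and let $s$ be the terminal that lies below $t$. Put the commodity in the *bundle* $I(s,w)$.

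Split each nonempty bundle into $w$ *parts*, each carrying a $1/w$ fraction of every commodity in the bundle. Each part independently draws fresh hubs, and fresh paths for all links of width greater than $wB$, as in Section 3.2. Let $K$ be the union of these paths. By (3.1), we have $\Pr[e\in K]\le\Gamma/(wB)$, and hence $\mathbf E|K|\le\Gamma A/w$.

Repeat the draw until $|K|\le2\Gamma A/w$. Each attempt succeeds with probability at least $1/2$, so the final set satisfies
$$|K|\le\frac{2\Gamma A}{w},\qquad\Pr[e\in K]\le\frac{2\Gamma}{wB}.\tag{3.3}$$
Every link on the tree path of a commodity in $I(s,w)$ has width greater than $wB$. We can therefore route the part inside $K$.

### 3.4 Analysis of the Scheme.

Let $y^{\rm reg}$, $y^{\rm div}$ and $y^{\rm hv}$ be the loads produced by the three kinds of commodity separately. By sub-additivity, $y\le y^{\rm reg}+y^{\rm div}+y^{\rm hv}$.

**Regular commodities.** A *block* is one of the following pairs $(U,F)$ of edge sets:

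- $(P_t,\delta(t))$, for a narrow link $t$ that is not long;
- $(U_S,F_S)$, for a junction $S$.

We claim that if a regular commodity uses $e$, then there is a block $(U,F)$ such that $e\in U$ and $F$ separates the commodity. This is clear on the paths $P_t$. Consider a wide run that uses the copy of $R$. The set $K^R$ lies in $U_R$, and $R$ is an end of the run. The connector at an end $S$ lies in $U_S$, because $R\preceq S$. Finally, if an end $S$ is a junction, the tree path uses a narrow link at $S$, so $F_S$ separates the commodity. This proves the claim.

By Lemma 1.1(a), we obtain coordinatewise
$$y^{\rm reg}\le Mx,\qquad\text{where }M=\sum_{\text{blocks }(U,F)}\mathbf 1_U\mathbf 1_F^{\mathsf T}.\tag{3.4}$$
The sum of column $e$ of $M$ is
$$\sum_{(U,F):\,e\in F}|U|\le2H\cdot\Gamma A+(2H+1)\cdot40\Gamma A=O(\kappa A).\tag{3.5}$$
By Lemma 3.2(iii) and (iv), the sum of row $e$ is
$$\sum_{(U,F):\,e\in U}|F|\le O(\Gamma+B\log n)+O(H\Gamma)\cdot2B=O(\kappa B).\tag{3.6}$$
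Hence $\|y^{\rm reg}\|_1=O(\kappa A)\|x\|_1$ and $\|y^{\rm reg}\|_\infty=O(\kappa B)\|x\|_\infty$.

**Diverted commodities.** Let $F^*$ be the union of the cuts of the long links. It separates all diverted commodities. By Lemma 3.2(i), $|F^*|\le10\Gamma m/(\Gamma A)=10B$. Restricting the competitor to the diverted commodities does not increase its loads. Theorem 3.1 and Lemma 1.1(a) thus give
$$\|y^{\rm div}\|_1=O(\log^2n)\|x\|_1,\qquad\|y^{\rm div}\|_\infty\le x(F^*)\le10B\|x\|_\infty.\tag{3.7}$$

**Heavy commodities.** At most $2m/B=2A$ vertices have degree greater than $B$, and $w$ takes $O(\log n)$ values. So there are $O(A\log n)$ nonempty bundles, each with at most $2A$ commodities.

By Lemma 1.1(a), a part of $I(s,w)$ puts load at most $x(\delta(\{s\}))$ on each edge of its set $K$. Using (3.3), we get
$$\|y^{\rm hv}\|_1\le\sum_{s,w}w\cdot\frac{2\Gamma A}{w}\cdot x(\delta(\{s\}))=O(\Gamma A\log n)\|x\|_1.$$

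For congestion we use a different cut. Let $C$ be the smallest node that contains $s$ and has $|\delta(C)|\le2wB$. For each commodity in $I(s,w)$, the node just below its chosen link has both of these properties. That node therefore contains $C$, and it does not contain the other terminal. Hence $\delta(C)$ separates the whole bundle. By Lemma 1.1(b), a part puts load at most $(2B+2A)\|x\|_\infty\le4B\|x\|_\infty$ on any edge.

By (3.3), the expected number of parts whose set $K$ contains a given edge is at most
$$\sum_{\text{bundles}}w\cdot\frac{2\Gamma}{wB}=O(\Gamma\log n).$$
The parts are independent. By (1.1), with high probability every edge lies in $O(\Gamma\log n)$ of these sets. For such an outcome, $\|y^{\rm hv}\|_\infty=O(\Gamma B\log n)\|x\|_\infty$.

Adding the three contributions proves Theorem 1.1(a). □

### 3.5 Lower Bounds for the Trade-off.

Let $G$ be the de Bruijn graph on $\{0,1\}^d$. Two words are adjacent if the last $d-1$ letters of one are the first $d-1$ letters of the other. We discard loops and repeated edges. Then $n=2^d$, $\Delta\le4$ and $n-1\le m\le2n$. A *matching* is a set of commodities no two of which share a terminal.

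**Lemma 3.4.** *For every oblivious scheme on $G$ there are matchings $(M_e)_{e\in E}$ such that each commodity in $M_e$ sends at least a $1/m$ fraction of its flow over $e$, and*
$$\sum_e|M_e|^2\ge n^2/96.$$

*Proof.* In a unit flow, the edges carrying less than $1/m$ carry less than $1$ in total, so they do not separate the terminals. For each commodity we can thus select a path on which every edge carries at least a $1/m$ fraction of its flow.

Let $M_e$ be a maximal matching among the commodities whose selected paths use $e$, and let $T_e$ be its set of terminals. By maximality, each of these commodities has a terminal in $T_e$. For a vertex $v$, put
$$T_v=\{v\}\cup\bigcup_{e\ni v}T_e,\qquad\sigma_v=\sum_{e\ni v}|M_e|.$$

We claim that every pair $\{s,t\}$ is contained in some $T_v$. Follow its selected path from $s$, and let $v$ be the last vertex with $s\in T_v$. If $v=t$, we are done. Otherwise, the next edge $e$ has $s\notin T_e$ by the choice of $v$. Then $t\in T_e\subseteq T_v$, which proves the claim.

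Since $|T_v|\le2\sigma_v+1$ and $\Delta\le4$, we conclude that
$$\binom n2\le\sum_v\sigma_v(2\sigma_v+1)\le3\sum_v\sigma_v^2\le24\sum_e|M_e|^2.\qquad\square$$

A competitor can serve all these matchings well with one system of paths. We use the random intermediate vertices of Valiant and Brebner [14].

**Lemma 3.5.** *For any matchings $(M_e)_{e\in E}$, there is an integral routing of all commodities in which each vertex is visited by at most $12d+6$ commodities of each matching.*

*Proof.* Orient the commodities arbitrarily. Each commodity $(s,t)$ independently picks a uniform $z\in\{0,1\}^d$, and walks through the $2d+1$ consecutive length-$d$ windows of the word $szt$.

Fix a matching and a vertex $v$. For $0\le j\le d$, the window at offset $j$ can equal $v$ for only $2^j$ choices of $s$. For each of these, it does so with probability $2^{-j}$. The sources in a matching are distinct, so the expected number of visits to $v$ at this offset is at most $1$. The same argument with targets covers the remaining offsets.

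The expected number of commodities of the matching that visit $v$ is therefore at most $2d+1$. By (1.1), it exceeds $12d+6$ with probability at most $2^{-12d-6}$. There are at most $2^{2d+1}$ choices of the matching and the vertex, so a union bound applies. □

**Lemma 3.6.** *There is one admissible load function on $G$ with the following property. For every oblivious scheme, some demand and some integral competitor give $\|y\|_2/\|x\|_\infty=\Omega(m/\log m)$.*

*Proof.* List all families $(M_e)_{e\in E}$ of matchings, and let $N$ be their number. For the $j$-th family define
$$\ell_j(f)=\max_{e\in E}\sum_{i\in M_e}\min\{1,mf_i\}.$$
This function is admissible and is at most $n\min\{1,m\|f\|_\infty\}$. Put $Z=Nnm$ and
$$\ell(f)=\sum_{j=1}^NZ^j\,\ell_j(f/Z^{2j}).$$
Then $\ell$ is admissible, and it does not depend on the scheme.

Given a scheme, let $j$ be the index of the family from Lemma 3.4, and give every commodity demand $Z^{2j}$. Then $y_e\ge Z^j|M_e|$, so $\|y\|_2\ge Z^jn/10$.

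Let the competitor use the routing of Lemma 3.5. On any edge, the $j$-th term of $\ell$ is at most $(12d+6)Z^j$. A term with index $a<j$ is at most $nZ^a$, and a term with index $a>j$ is at most $nmZ^{2j-a}$. These other terms sum to at most $NnmZ^{j-1}=Z^j$. Hence $\|x\|_\infty\le(12d+7)Z^j$. □

For the vectors of Lemma 3.6,
$$\rho_1\rho_\infty\ge\frac{\|y\|_1\|y\|_\infty}{m\|x\|_\infty^2}\ge\frac{\|y\|_2^2}{m\|x\|_\infty^2}=\Omega\Big(\frac m{\log^2m}\Big).$$
Also, $\rho_\infty\ge\|y\|_2/(\sqrt m\,\|x\|_\infty)=\Omega(\sqrt m/\log m)$. This proves Theorem 1.1(b). □

## 4 Further Results

We now prove Theorem 1.3.

### 4.1 Aggregation by $L_p$ norms.

Suppose that $\Delta\le B$, so that there are no heavy commodities. By (3.4)–(3.6) and the Riesz–Thorin theorem,
$$\|y^{\rm reg}\|_p=O(\kappa A^{1/p}B^{1/q})\|x\|_p.$$
Hölder's inequality gives $\|x\|_1\le(AB)^{1/q}\|x\|_p$ and $x(F^*)\le(10B)^{1/q}\|x\|_p$. Together with (3.7), this yields
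$$\|y^{\rm div}\|_p\le\|y^{\rm div}\|_1^{1/p}\,\|y^{\rm div}\|_\infty^{1/q}=O(\log^2n)\,A^{1/(pq)}B^{1/q}\|x\|_p.$$
This proves the first statement of part (a).

For part (b), take $x$ and $y$ from Lemma 3.6. For every $p$ we have
$$\|x\|_p\le m^{1/p}\|x\|_\infty,\qquad\|y\|_p\|y\|_q\ge\|y\|_2^2,\qquad\|y\|_p\ge m^{\min\{0,\,1/p-1/2\}}\|y\|_2.$$
The first two inequalities give the bound on $\rho_p\rho_q$. The first and third give the bound on $\rho_p$.

The lower bound in part (c) follows from part (b). For $p\le2$, the scheme of Theorem 3.1 matches it on every graph, because
$$\|y\|_p\le\|y\|_1=O(\log^2n)\,m^{1/q}\|x\|_p.$$
For $p\ge2$ and $\Delta\le\sqrt m$, use part (a) with $A=\sqrt m$. For $p=\infty$ and arbitrary degrees, use Theorem 1.2(a).

### 4.2 Aggregation by an unknown symmetric norm.

A norm is symmetric if it is invariant under permutations and sign changes of the coordinates. Again suppose that $\Delta\le B$. Since $A\le B$, the matrix $M$ is $O(\kappa B)$ times a doubly substochastic matrix. So $\|y^{\rm reg}\|=O(\kappa B)\|x\|$ in every symmetric norm.

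For the diverted commodities, let $\tau_j(z)$ be the sum of the $j$ largest entries of $z$. If $j\ge A$, then (3.7) gives
$$\tau_j(y^{\rm div})\le O(\log^2n)\,\frac mj\,\tau_j(x)\le O(B\log^2n)\,\tau_j(x).$$
If $j<A$, it gives
$$\tau_j(y^{\rm div})\le j\,x(F^*)\le j\cdot\frac{10B}{j}\,\tau_j(x)=10B\,\tau_j(x).$$
By Ky Fan's dominance theorem, a bound that holds for every $\tau_j$ holds for every symmetric norm. This completes the proof of Theorem 1.3. □

In particular, we may always choose $B=\max\{\sqrt m,\Delta\}\le n$. Every simple unweighted graph thus has one system of paths that is $\tilde O(n)$-competitive for all admissible load functions and all symmetric norms at once. By Theorem 1.2(c), this is tight up to polylogarithmic factors.

## 5 Open problems

For $2<p<\infty$, we have determined the best ratio only when $\Delta\le\sqrt m$. Our analysis of heavy commodities uses different cuts for total load and for congestion, so the two bounds do not interpolate. Is $\tilde O(\sqrt m)$ achievable on all simple graphs when $p$ is known in advance?

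Our results concern unweighted graphs, and we do not know the trade-off when edges have lengths and capacities. Finally, is the factor $\log n$ in Theorem 1.2(a) necessary?
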